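# How Few Polyhedra Describe the Reachable Set of a ReLU Network? Four versus Exponentially Many Is NEXP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The output reachable set of a neural network with Rectified Linear Unit (ReLU) activations is a finite union of polyhedra. Xiang, Tran and Johnson compute such a union layer by layer and ask for an efficient method that uses as few polyhedra as possible. This paper proves that no such method exists, even for a single hidden layer on the unit cube. With four outputs, deciding whether one polyhedron suffices is $\Pi_2^p$-complete, deciding whether two suffice is PSPACE-complete, and deciding whether three suffice is NEXP-hard. With eight outputs, it is NEXP-hard to distinguish four polyhedra from $2^{n^{\Omega(1)}}$, where $n$ is the size of the network. Hence the minimum cannot be approximated in polynomial time within a factor $2^{n^{\Omega(1)}}$, and no unproved assumption is needed for this conclusion. With two hidden layers and more outputs, the same gap persists when a constant over-approximation error is allowed, and the gap problem is then NEXP-complete.

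## 1 Introduction

Neural networks are increasingly placed in systems whose failures are costly, and their outputs have to be certified over whole sets of inputs. Xiang, Tran and Johnson [1] do this by computing the exact output reachable set. Each ReLU layer splits a polyhedron according to the signs of its neurons, so every neuron can double the length of the list. Much of that list may be redundant, since pieces can overlap or have a convex union. The conclusion of [1] therefore identifies one step as the key to scalability: describing each intermediate set, efficiently, by as few polyhedra as possible.

Known hardness results for networks concern other questions. Reachability of a given polyhedron is NP-complete [2]. Surjectivity is NP-complete for one output [3] and $\Pi_2^p$-complete in general [4]. Counting linear regions, which are subsets of the input space, is #P-hard [5].

More is known for explicitly given sets, whose optimal merging has been studied in control [6]. Convexity of a union of polytopes is coNP-complete [7]. The minimum convex cover of a polygon is $\exists\mathbb R$-complete [8] and APX-hard, but it has a logarithmic approximation [9]. The closest geometric work is Belleville's [10]. As we recall it, it recognizes explicit unions of two convex polytopes in polynomial time in fixed dimension, and proves NP-hardness for certain larger fixed numbers. We know of no earlier result, for networks or for explicit sets, that separates a constant number of convex sets from an unbounded number in fixed output dimension.

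The main contribution of this work is such a separation, together with a classification of the smallest cases. Let $\kappa$ be the least number of polyhedra whose union is the reachable set.

- *Case 1*: Deciding $\kappa=1$ is $\Pi_2^p$-complete.
- *Case 2*: Deciding $\kappa\le2$ is PSPACE-complete.
- *Case 3*: Deciding $\kappa\le k$ is NEXP-hard for every fixed $k\ge3$.
- *Case 4*: Distinguishing $\kappa\le4$ from $\kappa>2^{n^{\Omega(1)}}$ is NEXP-hard.

All four lower bounds come from one construction. It turns a linear hypergraph, described by a circuit, into a network with one hidden layer whose $\kappa$ is essentially the chromatic number. It also shows that the logarithmic approximation of [9] has no analogue for explicit sets in $\mathbb R^8$, unless NP has quasi-polynomial algorithms.

Several ingredients are borrowed. Removing parts of faces of a cyclic polytope to force many convex sets appears in [11]; here a matching cover must also be constructed. The network uses the exact penalty idea of [12], and Case 2 uses a theorem of McKinney [13]. Case 4 needs a circuit version of the hypergraph coloring gap of Khot and Saket [14] and Varma [15] (see also [16, 17]), which we prove in full. It also needs an explicit form of sparse incomparability (compare [18]), which we obtain from the Cauchy–Schwarz argument of [19].

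Section 2 formulates the problems. Section 3 constructs reachable sets from hypergraphs, and Section 4 proves the main results. Section 5 gives a small example, and Section 6 concludes.

*Notations:* All distances and Lipschitz constants refer to the norm $\|\cdot\|_\infty$, and $B_\rho$ is its closed ball of radius $\rho$ about the origin. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise. NEXP is nondeterministic time $2^{\mathrm{poly}(n)}$. Hardness refers to polynomial-time many-one reductions.

## 2 Preliminaries and Problem Formulation

### 2.1 ReLU Networks and Their Reachable Sets

A network $F$ is a composition of hidden layers $x\mapsto\mathrm{ReLU}(Wx+\theta)$ followed by an affine output layer. Its input set $\mathcal X$ is a finite union of polyhedra, and its reachable set is $\mathcal Y=F(\mathcal X)\subseteq\mathbb R^m$. All data are rational, and $n$ is their total bit length. A point or an inequality is *short* if it has $\mathrm{poly}(n)$ bits.

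We use two standard consequences of the size bounds in [20, Chapter 10].

- **(F1)** Fixing the activation pattern expresses $\mathcal Y$ as a union of $2^{O(n)}$ polyhedra, each defined by short integer inequalities. Membership of a rational point in $\mathcal Y$ is in NP.
- **(F2)** A feasible system of short strict and non-strict linear inequalities has a short solution, however many inequalities it contains.

### 2.2 Problem Formulation

**Definition 1.** For $\mathcal Z\subseteq\mathbb R^m$, let $\kappa(\mathcal Z)$ be the least number of convex sets whose union is $\mathcal Z$.

For a reachable set, convex sets and polyhedra give the same number. Indeed, the complement of $\mathcal Y$ is a finite union of open convex sets. For each of them, a convex $K\subseteq\mathcal Y$ lies in a closed halfspace that misses it. The intersection of these halfspaces is a polyhedron between $K$ and $\mathcal Y$.

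**Problem 1.** For fixed $k$, given $F$ and $\mathcal X$, decide whether $\kappa(\mathcal Y)\le k$.

For verification, an approximately minimal description of a slightly larger set would also be useful. Call $\mathcal Z$ a *$\rho$-enclosure* of $\mathcal Y$ if $\mathcal Y\subseteq\mathcal Z\subseteq\mathcal Y+B_\rho$.

**Problem 2.** For fixed $c>0$ and $\rho\ge0$, given $F$ and $\mathcal X$, distinguish the case $\kappa(\mathcal Y)\le4$ from the case in which every $\rho$-enclosure $\mathcal Z$ has $\kappa(\mathcal Z)>4\cdot2^{n^c}$.

Neither problem asks for the polyhedra to be written down. Their difficulty therefore does not come from the length of the answer.

## 3 Output Reach Sets from Hypergraph Colorings

Fix $r\ge2$. Let $\mathcal H$ be a hypergraph on $V=\{0,1\}^b$ whose edges have $r$ vertices. Its chromatic number $\chi(\mathcal H)$ is the least number of colors with which no edge is monochromatic. It is *linear* if two distinct edges share at most one vertex.

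A circuit $C$ *describes* $\mathcal H$ if an $r$-set $e$ is an edge exactly when $C(e,\omega)=1$ for all strings $\omega$. The auxiliary input $\omega$ is needed only for Case 1.

For an $r$-set $e$ and $u\in e$, put
$$s_{e,u}(t)=[t=u]-\frac1{2r}-2r\,[t\notin e].$$

**Definition 2.** A *placement* in dimension $d$ with margin $\varepsilon>0$ consists of points $(p_t,\eta_t)\in[0,1]^d\times[0,\frac12]$ for $t\in V$, and $\frac12$-Lipschitz affine functions $h_{e,u}:\mathbb R^d\to\mathbb R$, such that
$$h_{e,u}(p_t)-\eta_t\le\varepsilon\, s_{e,u}(t)\qquad(t\in V),\tag{1}$$
$$h_{e,u}(p_t)-\eta_t\ge\varepsilon\Big(s_{e,u}(t)-\frac1{4r}\Big)\qquad(t\in e).\tag{2}$$

**Lemma 1.** *The following placements exist, with each point and function rational and computable in time $\mathrm{poly}(b)$:*

*(a) one with $d=2r-1$;*

*(b) for $r=4$, one with $d=O(b^2)$ and $\varepsilon=1/66$.*

*Proof.* (a) Let $N=2^b$ and identify $V$ with $\{0,1/N,\dots,(N-1)/N\}$. Put $M=N^{2r}(N^{r-1}+2r)$ and
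$$q_{e,u}(t)=\prod_{w\in e\setminus\{u\}}\frac{t-w}{u-w}-\frac1{2r}-M\prod_{w\in e}(t-w)^2 .$$
On $e$ we have $q_{e,u}=s_{e,u}$. On $V\setminus e$ the first product is at most $N^{r-1}$ and the second is at least $N^{-2r}$, so $q_{e,u}\le s_{e,u}$. The absolute values of the coefficients of $q_{e,u}$ sum to at most $2\cdot4^rM$.

Take $\varepsilon=1/(4^{r+1}M)$, $p_t=(t,\dots,t^{2r-1})$ and $\eta_t=\varepsilon Mt^{2r}$. The polynomial $\varepsilon(q_{e,u}(t)+Mt^{2r})$ has degree below $2r$. Replacing $t^i$ by $y_i$ in it gives a $\frac12$-Lipschitz affine function $h_{e,u}$ with $h_{e,u}(p_t)-\eta_t=\varepsilon q_{e,u}(t)$.

(b) Choose a prime $q$ between $528b$ and $1056b$. Read $t\in V$ as the coefficients of a polynomial of degree below $b$ over $\mathbb F_q$. Let $p_t\in\{0,1\}^{q^2}$ be the indicator vector of its graph. The function $\mu_u(y)=p_u^\top y/q$ is $1$-Lipschitz, and $0\le\mu_u(p_t)-[t=u]\le1/528$. Take $\eta_t=0$ and
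$$h_{e,u}=\frac1{66}\Big(\mu_u-\frac3{16}-8\Big(1-\sum_{w\in e}\mu_w\Big)\Big).$$
This function is $\frac{33}{66}$-Lipschitz. Since $33/528=1/16$, the value $66\,h_{e,u}(p_t)$ lies between $s_{e,u}(t)-\frac1{16}$ and $s_{e,u}(t)$. ∎

Fix a placement. For a probability vector $\lambda$ on $V$, define
$$c(y,\lambda)=\sum_t\lambda_t\eta_t+\tfrac12\Big\|y-\sum_t\lambda_tp_t\Big\|_\infty,\qquad \beta(y)=\min_\lambda c(y,\lambda).$$
As the value of a parametric linear program, $\beta$ is convex and piecewise linear. Each edge of $\mathcal H$ cuts a notch into its epigraph:
$$\phi(y)=\max\Big\{\beta(y),\ \max_{e\in\mathcal H}\ \min_{u\in e}h_{e,u}(y)\Big\},$$
$$\mathcal Y_T=\{(y,\eta)\mid y\in[0,1]^d,\ \phi(y)\le\eta\le T\},\qquad T\ge1.$$
The function $\phi$ is nonnegative and $\frac12$-Lipschitz. Averaging (1) and using the Lipschitz bound gives
$$h_{e,u}(y)\le c(y,\lambda)+\varepsilon\Big(\lambda_u-\frac1{2r}-2r\,\lambda(V\setminus e)\Big).\tag{3}$$
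In particular $h_{e,u}(y)\le c(y,\lambda)$ whenever $\lambda_u=0$. Hence
$$\phi(y)\le\max\Big\{c(y,\lambda),\ \max_{e\in\mathcal H,\ e\subseteq\operatorname{supp}\lambda}\ \min_{u\in e}h_{e,u}(y)\Big\}.\tag{4}$$
Taking a point mass for $\lambda$ shows that $\phi\le1$ on $[0,1]^d$ and that $(p_t,\eta_t)\in\mathcal Y_T$.

**Theorem 1.** *If $0\le\rho<\varepsilon/(6r)$, every $\rho$-enclosure $\mathcal Z$ of $\mathcal Y_T$ has $\kappa(\mathcal Z)\ge\chi(\mathcal H)$. If $\mathcal H$ is linear, then*
$$\chi(\mathcal H)\le\kappa(\mathcal Y_T)\le\max\{r,\chi(\mathcal H)\}.$$

*Proof.* Let $(\bar p,\bar\eta)$ be the average of the points $(p_t,\eta_t)$ over an edge $e$. By (2), $h_{e,u}(\bar p)-\bar\eta\ge\varepsilon/(4r)$ for all $u\in e$. The function $\phi(y)-\eta$ is $\frac32$-Lipschitz, so $(\bar p,\bar\eta)$ has distance at least $\varepsilon/(6r)$ from $\mathcal Y_T$ and lies outside $\mathcal Z$. Given a convex cover of $\mathcal Z$, color each vertex $t$ by a member containing $(p_t,\eta_t)$. No edge is monochromatic, which proves the lower bounds.

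Now let $\mathcal H$ be linear and properly colored from a palette of $k\ge r$ colors. For each edge $e$ we choose a surjection $\sigma_e:\{1,\dots,k\}\to e$ such that the vertex $\sigma_e(i)$ does not have color $i$.

To see that it exists, allow each vertex of $e$ to be matched to any color other than its own. A nonempty proper subset of $e$ is allowed at least $k-1\ge r-1$ colors. The whole edge is allowed all $k$, because it is not monochromatic. Hall's theorem matches the vertices to distinct colors. Each unmatched color $i$ is then sent to any vertex of $e$ not colored $i$.

Define the convex piecewise linear functions
$$g_i=\max\Big\{\beta,\ \max_{e\in\mathcal H}h_{e,\sigma_e(i)}\Big\}\ \ge\ \phi .$$
It suffices to show $\min_ig_i=\phi$. Then $\mathcal Y_T$ is the union of the $k$ polytopes $\{y\in[0,1]^d,\ g_i(y)\le\eta\le T\}$.

Fix $y$ and a vector $\lambda$ attaining $\beta(y)$. Call a pair $(e,u)$ with $u\in e\in\mathcal H$ *active* if $h_{e,u}(y)>\beta(y)$. By (3), an active pair satisfies
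$$\lambda_u>\frac1{2r}>\lambda(V\setminus e).$$
So if $(e,u)$ and $(e',u')$ are active, both $u$ and $u'$ lie in $e\cap e'$. Linearity gives $e=e'$ or $u=u'$. As this holds for any two active pairs, one of two cases occurs.

- All active pairs, if there are any, have the same vertex $u$. Let $i$ be its color. No pair $(e,\sigma_e(i))$ is active, so $g_i(y)=\beta(y)\le\phi(y)$.
- All active pairs have the same edge $e$. Let $u\in e$ minimize $h_{e,u}(y)$, and choose $i$ with $\sigma_e(i)=u$. Then $g_i(y)=\max\{\beta(y),h_{e,u}(y)\}\le\phi(y)$. ∎

The set $\mathcal Y_T$ may have exponentially many notches. The next theorem shows that a small network reaches it exactly.

**Theorem 2.** *Given a circuit describing $\mathcal H$ and either placement of Lemma 1, one can construct in polynomial time a number $T\ge1$ and a network with one hidden layer that maps a unit cube onto $\mathcal Y_T$. With two hidden layers one can take $T=1$.*

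*Proof.* *Step 1: a union of linear systems.* A *certificate* lists vertices $t_0,\dots,t_{d+1}$, possibly with repetitions. For every $r$-set $e$ of listed vertices, it also gives either a vertex $u(e)\in e$ or a string $\omega$ with $C(e,\omega)=0$. To a certificate associate the following system in variables $y,\eta,\lambda_0,\dots,\lambda_{d+1}$, all with entries in $[0,1]$:
$$\sum_j\lambda_j=1,\qquad \eta\ge\sum_j\lambda_j\eta_{t_j}\pm\tfrac12\Big(y-\sum_j\lambda_jp_{t_j}\Big)_i\quad(1\le i\le d),$$
$$\eta\ge h_{e,u(e)}(y)\quad\text{whenever }u(e)\text{ is given}.$$
By (4), each solution has $(y,\eta)\in\mathcal Y_1$. Conversely, by Carathéodory's theorem in $\mathbb R^{d+1}$, the minimum $\beta(y)$ is attained on at most $d+2$ vertices. Choosing a minimizing $u(e)$ for each edge and a string $\omega$ for each non-edge shows that every point of $\mathcal Y_1$ arises.

*Step 2: one mixed-binary system.* A circuit of polynomial size checks a certificate and outputs its system. We clear denominators, pad with trivial inequalities, and write each coefficient as a difference of two binary numbers.

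Introduce a binary variable for each wire, express the gates by linear inequalities, and require the check to succeed. Replace each product of an output bit $z$ and a variable $v\in[0,1]$ by a new variable $v'\in[0,1]$ with $v'\le z$ and $v+z-1\le v'\le v$. Then $\mathcal Y_1$ is the projection onto $(y,\eta)$ of a set
$$Z=\{w\in[0,1]^D\mid a_j^\top w\le b_j\text{ for all }j,\ \ w_i\in\{0,1\}\text{ for }i\in I\},$$
with integer data of polynomial total size.

*Step 3: an exact penalty.* The function
$$P(w)=\sum_j\mathrm{ReLU}(a_j^\top w-b_j)+\sum_{i\in I}\big(\mathrm{ReLU}(w_i)-\mathrm{ReLU}(2w_i-1)\big)$$
is nonnegative on the cube and vanishes there exactly on $Z$. Its breakpoint hyperplanes cut the cube into polytopes on which $P$ is affine with integer coefficients. Let $A\ge2$ bound the absolute values of the data and put $\Gamma=D!\,A^D$. By Cramer's rule, the value of $P$ at a vertex of such a polytope is either $0$ or at least $1/\Gamma$.

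Write $w$ as a convex combination of the vertices of its polytope. Those with $P>0$ have total weight $\mu\le\Gamma P(w)$. The weighted average of the others is a point $w^0\in Z$ with $\|w-w^0\|_\infty\le\mu$. If $\mu=1$, take any $w^0\in Z$ instead. Therefore
$$\phi(y)\le\phi(y^0)+\frac\mu2\le\eta^0+\frac\mu2\le\eta+2\Gamma P(w)=:g(w).$$
Since $(y,\phi(y))$ is the projection of a point of $Z$, the minimum of $g$ for fixed $y$ is exactly $\phi(y)$.

*Step 4: a flat top.* On the cube, write $g=\sum_ic_i\,\mathrm{ReLU}(l_i(w))$ with $l_i$ affine. Let $R\ge1$ bound all $l_i$ there, and put $T=R\sum_i|c_i|$. Add an input $\tau\in[0,1]$ and define
$$G(w,\tau)=\sum_ic_i\,\mathrm{ReLU}(l_i(w)-R\tau)+T\,\mathrm{ReLU}(\tau).$$
This function is nondecreasing in $\tau$, with $G(w,0)=g(w)$ and $G(w,1)=T$. For fixed $y$, continuity shows that its values fill $[\phi(y),T]$. Thus $F(w,\tau)=(\mathrm{ReLU}(y),G(w,\tau))$ has image $\mathcal Y_T$. A second hidden layer replaces $G$ by $1-\mathrm{ReLU}(1-G)$ and gives $\mathcal Y_1$. ∎

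## 4 Polyhedron Minimization for ReLU Neural Networks

### 4.1 One, Two and Three Polyhedra

Two points of $\mathcal Y$ *conflict* if the segment between them leaves $\mathcal Y$. Consider all hyperplanes whose integer coefficients obey the bit bound of (F1). A *cell* is a class of points that have the same sign with respect to each of them. Each cell is convex and lies either inside or outside $\mathcal Y$. The *cell graph* joins two cells of $\mathcal Y$ if they contain conflicting points.

**Lemma 2.** *Adjacent cells contain short points $x,x'$ with a short point of $[x,x']$ outside $\mathcal Y$. Moreover, $\kappa(\mathcal Y)\le2$ if and only if the cell graph is bipartite.*

*Proof.* Fix the cells of two conflicting points $x,x'$ and of a point $\lambda x+(1-\lambda)x'\notin\mathcal Y$. Membership in these three cells, with $0<\lambda<1$, is a system of short linear conditions on $(\lambda x,(1-\lambda)x',\lambda)$. The first claim follows from (F2).

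Let $\mathcal Y^*$ be the set of points that conflict with some point. Since $\mathcal Y$ is closed, a conflict survives small movements of one endpoint within $\mathcal Y$. Hence any $2$-coloring that separates all conflicting pairs is locally constant on $\mathcal Y^*$.

Such a coloring exists if and only if $\kappa(\mathcal Y)\le2$. This is McKinney's theorem [13], and we include a proof. A cover by two convex sets clearly gives a coloring. Conversely, let $A$ and $B$ be the color classes within $\mathcal Y^*$. No two points $x,x'$ of $\mathcal Y\setminus B$ conflict. Suppose some $z\in[x,x']$ lies in $B$, and let $w\in A$ conflict with $z$.

The sides of the triangle $xx'w$ lie in $\mathcal Y$, while some point $q\in[z,w]$ does not. So the triangle is nondegenerate and $q$ is interior to it. Every boundary point conflicts with the boundary point opposite to it through $q$. The boundary is then a connected subset of $\mathcal Y^*$ carrying both colors, a contradiction. Thus $\mathcal Y\setminus B$ is convex, and so is $\mathcal Y\setminus A$.

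It remains to pass to cells. If $x\in\mathcal Y^*$, there is $w\in\mathcal Y$ with $w+\delta(x-w)\notin\mathcal Y$ for all small $\delta>0$. For small $\delta$, the sign of this point with respect to a hyperplane is that of $w$ if it is nonzero, and that of $x$ otherwise. So every point in the cell of $x$ conflicts with $w$, and $\mathcal Y^*$ is a union of cells. A coloring as above is constant on each of these cells and therefore colors the cell graph. Conversely, a proper coloring of the cell graph separates all conflicting pairs. ∎

**Theorem 3.** *Problem 1 is $\Pi_2^p$-complete for $k=1$, PSPACE-complete for $k=2$, and NEXP-hard for each $k\ge3$. The upper bounds hold for all architectures. The lower bounds hold for one hidden layer, four outputs and a unit cube as input set.*

*Proof.* By Lemma 2, $\mathcal Y$ is convex if and only if, for all short $x,x'$ and short $z\in[x,x']$, membership of $x$ and $x'$ in $\mathcal Y$ implies membership of $z$. By (F1) this is a $\Pi_2^p$ statement.

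For $k=2$, name each cell by a short point in it. Whether two points lie in the same cell is decided in polynomial space by running through the hyperplanes. Adjacency is then decided by running through the short triples of Lemma 2. An odd closed walk in the cell graph can be guessed one step at a time. Savitch's theorem puts the problem in PSPACE.

For the lower bounds, apply Lemma 1(a) and Theorem 2 with $r=2$. Every graph is linear, and a graph without edges gives $\phi=\beta$. So Theorem 1 yields $\kappa(\mathcal Y)=\chi(\mathcal H)$, with $\mathcal Y\subseteq\mathbb R^4$. It remains to choose the graph.

- *$k=1$.* Given a sentence $\forall t\,\exists\omega\,\varphi(t,\omega)$, join the strings $0t$ and $1t$ when $\varphi(t,\omega)$ is false for all $\omega$. The graph has no edge exactly when the sentence is true.
- *$k=2$.* Take a deterministic polynomial-space machine with a unique accepting configuration. Join each non-halting configuration to its successor through a new middle vertex, and join the initial and accepting configurations directly. By determinism, these two configurations are connected without the direct edge exactly when the machine accepts. So the graph is bipartite exactly when the machine rejects.
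- *$k\ge3$.* Three-colorability of graphs given by circuits is NEXP-complete [21]. Add $k-3$ vertices adjacent to all others. ∎

### 4.2 Four against Exponentially Many Polyhedra

Two published results are used in this subsection.

**The PCP theorem for NEXP** (see [22, Chapter 11]), in its usual two-variable form. For every language $L\in\mathrm{NEXP}$ there are a finite alphabet $\Sigma$ and $\epsilon_0>0$ with the following property. Each word $I$ determines constraints indexed by the strings $j$ of some polynomial length. Constraint $j$ has two distinct variables and a set $\Phi_j\subseteq\Sigma^2$ of allowed values, all computable in polynomial time from $(I,j)$. If $I\in L$, the constraints are satisfiable. Otherwise every assignment violates at least an $\epsilon_0$ fraction of them.

We may assume $\Phi_j\ne\emptyset$. To arrange this, duplicate every constraint, and replace the two copies of an empty constraint by two nonempty ones that contradict each other. This at most halves $\epsilon_0$.

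**Parallel repetition** [23]. If a one-round game for two non-communicating players has value at most $1-\epsilon$ and answers of at most $a$ bits, its $s$-fold parallel repetition has value at most $2^{-\Omega_\epsilon(s/a)}$.

Say that a circuit *lists* a hypergraph if it maps each input string, called a seed, to an edge or to nothing, and every edge occurs. The next lemma is a circuit version of [15, Theorem 1.2]. The quadratic code comes from [14], the pairing of queries from [16], and the shared noise follows Håstad's set-splitting test [24].

**Lemma 3.** *Let $L\in\mathrm{NEXP}$. Given a word $I$ and $\ell\ge1$, one can construct in time $\mathrm{poly}(|I|,\ell)$ a circuit listing a $4$-uniform hypergraph with $\chi\le4$ if $I\in L$ and $\chi>2^\ell$ otherwise.*

*Proof.* *Step 1: the games.* Put $k=4\ell+2$. All bounds on values below refer to the case $I\notin L$.

In the basic game, Alice receives a random constraint $j$ and answers with an element of $\Phi_j$. Bob receives a random one of its two variables and answers with a letter. They win if they agree. The value is at most $1-\epsilon_0/2$.

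Let $G_1$ be its $t$-fold repetition, where $t=O(\log k)$ makes the value at most $1/(4k^2)$. For a question $u$ to Alice, let $\Phi_u$ be her set of answers. The two questions determine a map $\pi:\Phi_u\to\Sigma^t$ that selects Bob's variables.

The game $G_2$ has the same questions. Alice answers with a set $S\subseteq\Phi_u$ and Bob with a set $T\subseteq\Sigma^t$. They win if
$$\emptyset\ne T\subseteq\pi(S)\quad\text{and}\quad|\pi(S)|\le k .$$
If $\bar\pi$ selects the other variable of each constraint, then $|S|\le|\pi(S)|\,|\bar\pi(S)|$. So an answer with $|S|>k^2$ wins with probability at most $\frac12$. If they win with $|S|\le k^2$, random elements of $S$ and $T$ win $G_1$ with probability at least $1/k^2$. Hence $G_2$ has value at most $\frac12+\frac14$.

Answers in $G_2$ have $\mathrm{poly}(k)$ bits. For some $s=\mathrm{poly}(k)$, its $s$-fold repetition $G_3$ therefore has value at most $2^{-k}$.

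*Step 2: the hypergraph.* Denote the questions in $G_3$ by $U=(u_1,\dots,u_s)$ for Alice and $W$ for Bob. They determine a map
$$\pi=(\pi_1,\dots,\pi_s):\ \Omega_U=\prod_i\Phi_{u_i}\longrightarrow\Omega=(\Sigma^t)^s .$$
Let $x_{i,a}:\Omega_U\to\mathbb F_2$ indicate that coordinate $i$ equals $a$, and define $y_{i,c}:\Omega\to\mathbb F_2$ likewise. Let $\mathcal L_U$ and $\mathcal L$ be their respective spans, which contain the constant $1$. Let $\mathcal Q_U$ and $\mathcal Q$ be the spans of products of two such functions.

After one indicator is omitted for each coordinate, the products of at most two indicators from different coordinates form a basis. These spaces thus have dimension $\mathrm{poly}(k)$, and the operations below take polynomial time.

The vertices are the pairs $(U,f)$ with $f\in\mathcal Q_U^2$. To generate a tuple, draw $W$, and then draw $U$ and $U'$ independently given $W$, with maps $\pi$ and $\pi'$. Draw uniformly and independently
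$$g\in\mathcal Q^2,\quad h\in\mathcal L,\quad f\in\mathcal Q_U^2,\quad p\in\mathcal L_U^2,\quad f'\in\mathcal Q_{U'}^2,\quad p'\in\mathcal L_{U'}^2 .$$
Put $\mathbf h=(h^0,h^1)=(h,1+h)$ and multiply pairs coordinatewise. The tuple is
$$(U,f),\qquad\big(U,\ f+g\circ\pi+p\,(\mathbf h\circ\pi)\big),$$
$$(U',f'),\qquad\big(U',\ f'+g\circ\pi'+p'\,(\mathbf h\circ\pi')+(1,1)\big).$$
A seed records all these choices, and inconsistent seeds produce nothing. Repeated vertices within a tuple are dealt with in Step 5.

*Step 3: the case $I\in L$.* A satisfying assignment gives a point of each $\Omega_U$. Color $(U,f)$ by the value of $f$ at that point, an element of $\mathbb F_2^2$. In any tuple, the points for $U$ and $U'$ have the same image in $\Omega$, and some $h^b$ vanishes there. The $b$-th coordinates of the four colors then sum to $1$, so the colors are not all equal.

*Step 4: the case $I\notin L$.* Suppose a coloring with $2^\ell$ colors has no monochromatic tuple. For uniform $U$ and $f$, some color class has probability at least $\delta=2^{-\ell}$. Let $A_U:\mathcal Q_U^2\to\{0,1\}$ be its indicator.

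Fourier coefficients $\hat A_U(\alpha)$ are indexed by pairs $\alpha=(\alpha^0,\alpha^1)$ of linear functionals on $\mathcal Q_U$. Write $\pi\alpha$ for the pair of functionals $q\mapsto\alpha^b(q\circ\pi)$ on $\mathcal Q$. Call a pair *odd* if exactly one of its two functionals maps the constant $1$ to $1$, and *even* otherwise. Define
$$J(\alpha,\pi,h)=\big[\alpha^b\big(q\,(h^b\circ\pi)\big)=0\text{ for all }q\in\mathcal L_U,\ b\in\{0,1\}\big],$$
$$\nu_{W,h}(\gamma)=\mathbb E_{U\mid W}\sum_{\alpha:\ \pi\alpha=\gamma}\hat A_U(\alpha)^2\,J(\alpha,\pi,h).$$
These weights are nonnegative and, by Parseval's identity, sum to at most $1$.

Expand the probability that all four vertices lie in the color class. Averaging over $f,f'$ produces squared Fourier coefficients. Averaging over $p,p'$ produces the factors $J$. Averaging over $g$ keeps the terms with $\pi\alpha=\pi'\alpha'$, and the shift $(1,1)$ negates the odd ones. Thus
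$$0=\mathbb E_{W,h}\Big(\sum_{\gamma\text{ even}}\nu_{W,h}(\gamma)^2-\sum_{\gamma\text{ odd}}\nu_{W,h}(\gamma)^2\Big).$$
Since $\nu_{W,h}(0)\ge\mathbb E_{U\mid W}\hat A_U(0)^2$, Jensen's inequality gives
$$\mathbb E_{W,h}\sum_{\gamma\text{ odd}}\nu_{W,h}(\gamma)^2\ge\delta^4.\tag{5}$$

We now build a randomized strategy for $G_3$. Alice samples $\alpha$ with probability $\hat A_U(\alpha)^2$. Bob samples $h$, and then $\gamma$ with probability $\nu_{W,h}(\gamma)$. A player who obtains an odd pair takes the index $b$ of the functional that maps $1$ to $1$. Their respective answers are
$$S_i=\{a\mid\alpha^b(x_{i,a})=1\},\qquad T_i=\{c\mid\gamma^b(y_{i,c})=1\}.$$
In all other cases they answer arbitrarily.

By (5), with probability at least $\delta^4$ the pair $\gamma$ is odd, $\pi\alpha=\gamma$ and $J(\alpha,\pi,h)=1$. Both players then use the same $b$. We have $T_i\ne\emptyset$ because $\sum_cy_{i,c}=1$. We have $T_i\subseteq\pi_i(S_i)$ because $y_{i,c}\circ\pi=\sum_{\pi_i(a)=c}x_{i,a}$. So they win unless $|\pi_i(S_i)|>k$ for some $i$.

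Fix $U$, $W$ and an odd $\alpha$ with $|\pi_i(S_i)|>k$. The function $h$ is still uniform. Write it as $h'+\sum_c\xi_cy_{i,c}$, with $h'$ and the bits $\xi_c$ uniform and independent. For $a\in S_i$,
$$\alpha^b\big(x_{i,a}\,(h^b\circ\pi)\big)=\alpha^b\big(x_{i,a}\,((b+h')\circ\pi)\big)+\xi_{\pi_i(a)} .$$
Given $h'$, the event $J=1$ prescribes more than $k$ of the bits $\xi_c$, so it has probability at most $2^{-k}$. The players therefore win with probability at least $\delta^4-2^{-k}=3\cdot2^{-k}$. This contradicts Step 1.

*Step 5: distinct vertices.* Replace each vertex by $2^{\ell+2}$ copies. Replace each tuple by all choices of four distinct copies, one for each entry. The coloring of Step 3 lifts. Conversely, a coloring with $2^\ell$ colors gives some four copies of each vertex a common color. Assign that color to the original vertex. A monochromatic tuple, which exists by Step 4, then lifts to a monochromatic edge. ∎

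The upper bound in Theorem 1 requires linearity, which these hypergraphs lack. The next lemma supplies it while keeping a circuit description.

**Lemma 4.** *Fix $r$. Given $\ell$ and a circuit listing an $r$-uniform hypergraph $\mathcal H$, one can construct, in time polynomial in $\ell$ and the circuit size, a circuit describing a linear $r$-uniform hypergraph $\mathcal H'$. It satisfies $\chi(\mathcal H')\le\chi(\mathcal H)$, and $\chi(\mathcal H)>2^\ell$ implies $\chi(\mathcal H')>2^\ell$.*

*Proof.* Let seeds have $a$ bits and vertices $b$ bits. Let $\mathbb F$ be the field of order $2^D$, where $D=b+2^r(2a+\ell)+r$. It can be constructed in polynomial time [25]. Regard vertices as elements of $\mathbb F$, and let $\Lambda:\mathbb F\to\mathbb F_2^a$ extract the first $a$ coordinates.

The vertices of $\mathcal H'$ are the lines in $\mathbb F^r$ whose direction is $d_u=(1,u,\dots,u^{r-1})$ for some vertex $u$. Such a line is named by $u$ and by its point with first coordinate zero. For each $x\in\mathbb F^r$ whose seed $\Lambda(x_1\cdots x_r)$ lists an edge $e$, the $r$ lines through $x$ with directions $d_u$, $u\in e$, form an edge.

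Two distinct lines meet at most once, so $\mathcal H'$ is linear. Its edges are recognized by linear algebra and one evaluation of the circuit. Coloring lines by their directions gives $\chi(\mathcal H')\le\chi(\mathcal H)$.

Assume $\chi(\mathcal H)>2^\ell$ and color the lines with $2^\ell$ colors. The lines through any point $x$ define a coloring of $\mathcal H$, which has a monochromatic edge. So there are a seed $\zeta$, listing an edge $\{u_1,\dots,u_r\}$, and a color with the following property. The set $B$ of points whose lines in the directions $d_{u_1},\dots,d_{u_r}$ all have that color has density at least $2^{-a-\ell}$. We show that some $x\in B$ has seed $\zeta$.

The vectors $d_{u_j}$ form a basis. Write $x=\sum_js_jd_{u_j}$ and $P(s)=x_1\cdots x_r$. The indicator $1_B$ is a product of $r$ indicators, the $j$-th of which does not depend on $s_j$. For a nontrivial additive character $\psi$ of $\mathbb F$, applying Cauchy–Schwarz once in each coordinate gives
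$$\big|\mathbb E\,1_B\,\psi(P)\big|^{2^r}\le\mathbb E_{s,s'}\ \psi\Big(\sum_{z\in\prod_j\{s_j,s_j'\}}P(z)\Big),$$
where the sum runs over the $2^r$ corners, counted with multiplicity.

In characteristic two, a monomial that misses a variable cancels from this sum. What remains is $\Delta\prod_j(s_j+s_j')$, where $\Delta$ is the permanent of the matrix $(d_{u_j})$. In characteristic two this permanent equals the Vandermonde determinant, so it is nonzero. Averaging over the last coordinate bounds the right side by
$$\Pr[s_j=s_j'\text{ for some }j<r]\le r2^{-D}.$$
Expanding the condition $\Lambda(P)=\zeta$ in characters now yields
$$\Pr[x\in B,\ \Lambda(P)=\zeta]\ge2^{-2a-\ell}-(r2^{-D})^{1/2^r}>0 .$$
Such a point gives a monochromatic edge of $\mathcal H'$. ∎

Combining these lemmas with Section 3 gives the main result.

**Theorem 4.** *There is a constant $c>0$ such that the following hold for networks on a unit cube.*

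*(a) Problem 2 with $\rho=0$ is NEXP-hard for one hidden layer and eight outputs.*

*(b) Problem 2 with $\rho=1/2000$ is NEXP-complete, as a promise problem, for two hidden layers and $\mathcal Y\subseteq[0,1]^m$, where $m$ is part of the input.*

*Proof.* Fix an NEXP-complete language $L$. Given a word $I$, apply Lemmas 3 and 4 with $\ell=|I|+2$. We obtain a circuit describing a linear $4$-uniform hypergraph with $\chi\le4$ if $I\in L$ and $\chi>4\cdot2^{|I|}$ otherwise.

For (a), apply Theorem 2 with the placement of Lemma 1(a), which gives $d+1=8$ outputs. For (b), use Lemma 1(b) and $T=1$, and note that $\varepsilon/(6r)=1/1584>\rho$. In both cases Theorem 1 transfers the gap to $\kappa$. The network has size $n\le|I|^C$ for a constant $C$ and all $|I|\ge2$, so $c=1/C$ works.

For membership in (b), divide $[0,1]^m$ into closed cubes of side $\rho$ and keep those that meet $\mathcal Y$. Guess a partition of them into four classes. Accept if the convex hull of each class lies in $\mathcal Y+B_\rho$. The hulls have short vertices and hence short defining inequalities [20]. By (F1) and (F2), a failed containment has a short witness, so the test takes exponential time.

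If $\mathcal Y$ is a union of four convex sets, assigning each cube to one that it meets leads to acceptance. Conversely, after acceptance the four hulls form a $\rho$-enclosure. ∎

**Corollary 1.** *No deterministic algorithm running in time $2^{n^{o(1)}}$ approximates $\kappa(\mathcal Y)$ within a factor $2^{n^c}$, even for one hidden layer and eight outputs. Unless $\mathrm{EXP}=\mathrm{NEXP}$, none running in time $2^{\mathrm{poly}(n)}$ does so.*

*Proof.* Such an approximation solves Problem 2 with $\rho=0$. The first running time would put NEXP, and hence EXP, in time $2^{n^{o(1)}}$, contradicting the time hierarchy theorem. The second would give $\mathrm{EXP}=\mathrm{NEXP}$. ∎

The construction also applies when the list of polyhedra is already available and only has to be merged.

**Corollary 2.** *Let $\mathcal Z$ be given as a list of rational polytopes of total size $n$.*

*(a) In $\mathbb R^6$, distinguishing $\kappa(\mathcal Z)\le3$ from $\kappa(\mathcal Z)>K$ is NP-hard for every constant $K\ge3$.*

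*(b) In $\mathbb R^8$, distinguishing $\kappa(\mathcal Z)\le4$ from $\kappa(\mathcal Z)>4\cdot2^{(\log n)^{c'}}$ is NP-hard under quasi-polynomial-time reductions for every $c'<1/20$.*

*Proof.* It is NP-hard to distinguish $2$-colorable $3$-uniform hypergraphs from those with chromatic number above any given constant [26]. For every $\epsilon>0$, it is NP-hard under quasi-polynomial-time reductions to distinguish $4$-colorable $4$-uniform hypergraphs on $N$ vertices from those with chromatic number above $2^{(\log N)^{1/20-\epsilon}}$ [15, Theorem 1.2].

For an explicit hypergraph on $N$ vertices and $\ell=O(\log N)$, the proof of Lemma 4 has $D=O(\log N)$. So $\mathcal H'$ has polynomial size. With Lemma 1(a), Step 1 of Theorem 2 expresses $\mathcal Y_1\subseteq\mathbb R^{2r}$ through polynomially many systems, each with a constant number of variables and inequalities. Their projections are computable in polynomial time, and Theorem 1 applies. ∎

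Table 1 collects the results for networks.

**Table 1.** Complexity of describing a reachable set by few polyhedra.

| Question | Complexity | Hidden layers in the reduction | Outputs |
|---|---|---|---|
| $\kappa=1$ | $\Pi_2^p$-complete | 1 | 4 |
| $\kappa\le2$ | PSPACE-complete | 1 | 4 |
| $\kappa\le k$, fixed $k\ge3$ | NEXP-hard | 1 | 4 |
| $4$ versus $2^{n^{\Omega(1)}}$ | NEXP-hard | 1 | 8 |
| The same gap with error $1/2000$ | NEXP-complete | 2 | polynomially many |

Three remarks describe their scope.

1. As in [1], polyhedra are counted and facets are not. The four polytopes in a positive instance may have exponentially many facets.
2. The input dimension grows with the instance, and the weights have polynomially many bits.
3. The number of outputs in Theorem 4(b) must grow. For fixed $m$, the grid cubes give a $\rho$-enclosure with a constant number of polyhedra.

## 5 Numerical Example

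Theorem 1 can be followed by hand on a graph with vertices $1,2,3$. Take the unit vectors of $\mathbb R^3$ as $p_1,p_2,p_3$, put $\eta_t=0$, and for $e=\{u,w\}$ let
$$h_{e,u}(y)=\frac{5y_u+4y_w-17/4}{18}.$$
This is a placement with $r=2$ and $\varepsilon=1/18$.

For the triangle, all three points $(p_t,0)$ lie in $\mathcal Y_1$. At the midpoint of any two $p_t$ we have $\phi=1/72$. So no convex subset contains two of these points, and $\kappa(\mathcal Y_1)=3$.

Now delete the edge $\{1,3\}$, which fills one notch. The color classes $\{1,3\}$ and $\{2\}$ give
$$g_1=\max\{\beta,\ h_{\{1,2\},2},\ h_{\{2,3\},2}\},\qquad g_2=\max\{\beta,\ h_{\{1,2\},1},\ h_{\{2,3\},3}\}.$$
Then $\phi=\min\{g_1,g_2\}$ and $\kappa(\mathcal Y_1)=2$. The set was defined without reference to any coloring. The coloring only decides which wall of each notch bounds which polytope.

## 6 Conclusions and Future Remark

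The number of polyhedra needed for the reachable set of a ReLU network cannot be minimized efficiently, nor approximated within $2^{n^{\Omega(1)}}$. The obstruction is present with one hidden layer and eight outputs, when the optimum is four. Unless $\mathrm{EXP}=\mathrm{NEXP}$, finding that number is harder than running the whole exponential enumeration of [1]. A constant over-approximation error does not remove the difficulty. Merging may still work well on particular networks, but a worst-case guarantee needs further assumptions on them.

Three questions remain open. We have not shown that the exact problem for $k\ge3$ lies in NEXP, and the planar results of [8] suggest that irrational covers may be an obstacle. We do not know whether three polyhedra can replace four in Theorem 4. Two cannot, unless $\mathrm{PSPACE}=\mathrm{NEXP}$, by Theorem 3. Finally, our reductions do not cover networks with two or three outputs.

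## References

[1] W. Xiang, H.-D. Tran and T. T. Johnson, "Reachable set computation and safety verification for neural networks with ReLU activations," arXiv:1712.08163, 2017.

[2] G. Katz, C. Barrett, D. Dill, K. Julian and M. Kochenderfer, "Reluplex: An efficient SMT solver for verifying deep neural networks," CAV, 2017.

[3] V. Froese, M. Grillo and M. Skutella, "Complexity of injectivity and verification of ReLU neural networks," COLT, 2025; arXiv:2405.19805.

[4] D. Myrisiotis, "The complexity of ReLU network surjectivity," arXiv:2612.24241, 2026.

[5] M. Stargalla, C. Hertrich and D. Reichman, "The computational complexity of counting linear regions in ReLU neural networks," arXiv:2505.16716, 2025.

[6] T. Geyer, F. D. Torrisi and M. Morari, "Optimal complexity reduction of polyhedral piecewise affine systems," *Automatica*, vol. 44, 2008.

[7] K. Elbassioni and H. R. Tiwary, "On a cone covering problem," *Computational Geometry*, vol. 44, 2011.

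[8] M. Abrahamsen, "Covering polygons is even harder," FOCS, 2021; arXiv:2106.02335.

[9] S. Eidenbenz and P. Widmayer, "An approximation algorithm for minimum convex cover with logarithmic performance guarantee," *SIAM J. Comput.*, vol. 32, 2003.

[10] P. Belleville, *A Study of Convex Covers in Two or More Dimensions*, PhD thesis, Simon Fraser University, 1995.

[11] J. Cibulka, M. Korbelář, J. Kynčl, V. Mészáros, R. Stolař and P. Valtr, "On three measures of non-convexity," arXiv:1410.0407, 2014.

[12] M. Raghavachari, "On connections between zero-one integer programming and concave programming under linear constraints," *Operations Research*, vol. 17, 1969.

[13] R. L. McKinney, "On unions of two convex sets," *Canad. J. Math.*, vol. 18, 1966.

[14] S. Khot and R. Saket, "Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors," FOCS, 2014.

[15] G. Varma, "Reducing uniformity in Khot-Saket hypergraph coloring hardness reductions," arXiv:1408.0262, 2014.

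[16] V. Guruswami, P. Harsha, J. Håstad, S. Srinivasan and G. Varma, "Super-polylogarithmic hypergraph coloring hardness via low-degree long codes," STOC, 2014.

[17] S. Huang, "$2^{(\log N)^{1/10-o(1)}}$ hardness for hypergraph coloring," arXiv:1504.03923, 2015.

[18] G. Kun, "Constraints, MMSNP and expander relational structures," *Combinatorica*, vol. 33, 2013.

[19] L. Babai, N. Nisan and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. System Sci.*, vol. 45, 1992.

[20] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[21] C. H. Papadimitriou and M. Yannakakis, "A note on succinct representations of graphs," *Information and Control*, vol. 71, 1986.

[22] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*, Cambridge University Press, 2009.

[23] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

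[24] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, 2001.

[25] V. Shoup, "New algorithms for finding irreducible polynomials over finite fields," *Math. Comp.*, vol. 54, 1990.

[26] I. Dinur, O. Regev and C. Smyth, "The hardness of 3-uniform hypergraph coloring," *Combinatorica*, vol. 25, 2005.
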